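# THE EFFECT OF A MONOTONE SOURCE TERM ON THE RESTRICTED ADDITIVE SCHWARZ METHOD: MATCHING BOUNDS FOR BOX DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

For complementarity problems with an $M$-matrix and a monotone diagonal source term, the restricted additive Schwarz method (RAS) is known to obey the error bound of the linear problem. In this paper, we determine how far the source term can improve that bound. We consider uniformly elliptic $(2d+1)$-point operators on a cube, split into equal strips or boxes with overlap at most half their width. The worst-case iteration count in the maximum norm is bounded above and below by one explicit functional of the growth of the source term, up to constant factors and a factor $4$ in the tolerance. The constants depend only on the dimension and the ellipticity ratio. In the fine-mesh limit with fixed overlap width, the count is bounded independently of the initial error if and only if the Keller–Osserman condition holds. For a general $M$-matrix whose linear RAS iteration is not nilpotent, we also find the exact leading term of the count for large constant initial values and bounded, superlinear power or exponential sources.

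*Mathematics subject classification:* 65N55, 65K15, 90C33

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Lower bound, Keller–Osserman condition.

## 1. Introduction

Let $A$ be a nonsingular $M$-matrix indexed by a finite set $S$. The nonlinear complementarity problem (NCP) studied here is to find $u\in R^S$ with

$$u\ge\phi,\qquad F(u):=Au+f(u)\ge0,\qquad (u-\phi)^TF(u)=0. \tag{1.1}$$

Here $f(u)(x)=f_x(u(x))$, and each $f_x$ is continuous and nondecreasing on $[\phi(x),\infty)$. We write $\bar u$ for the solution.

RAS was introduced for linear systems by Cai and Sarkis [2] and analyzed for $M$-matrices by Frommer and Szyld [6]. Xu, Huang, Xie and Sun [13] proved that for (1.1) it satisfies

$$|u^{k+1}-\bar u|\le T\,|u^k-\bar u|,\qquad \rho(T)<1, \tag{1.2}$$

where $T$ is the iteration matrix of linear RAS. The source term does not appear in (1.2). Nor does it appear in the energy estimates of Park [11] for damped additive Schwarz methods, which show that a convex nonlinearity does no harm. In special situations a source term is known to help, as with linear reaction terms on chains of subdomains [3] and with singularly perturbed problems [8]. Near the solution, a smooth nonlinearity acts through its linearization [5]. We know of no result that gives the global gain from a general source term, or a lower bound that limits this gain.

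We give both for elliptic difference operators on the unit cube. Let $h$ be the mesh size, $H$ the width of the strips or boxes, and $\ell\le H/2$ the overlap width. Let a continuous nondecreasing function $g\ge0$ bound the growth of the source term around $\bar u$ from below (Definition 2.1). Put

$$Q(\varepsilon,M)=\frac1{H\ell}\int_\varepsilon^M\frac{ds}{s+g(s)}+\frac1\ell\int_\varepsilon^M\frac{ds}{\sqrt{s(s+g(s))}}+\frac h\ell\,J(\varepsilon,M), \tag{1.3}$$

where $J(\varepsilon,M)$ is the number of applications of $s\mapsto2s+h^2g(s)$ needed to get from $\varepsilon$ to a value $\ge M$. We prove that the worst-case number $K(\varepsilon,M)$ of iterations needed to reduce the maximum error from $M$ to $\varepsilon$ satisfies

$$c\,Q(\varepsilon,M)\le K(\varepsilon,M)\le1+C\,Q(\varepsilon/4,M). \tag{1.4}$$

The constants do not depend on $g,h,H,\ell,\varepsilon$ or $M$. No convexity or Lipschitz condition is imposed, and none of the three terms can be omitted. The lower bound remains true if the local solutions and the old iterate are combined with arbitrary convex weights. In this sense RAS has the optimal order among all such methods, for every $g$.

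The second integral in (1.3) is classical. Its convergence at infinity is the condition of Keller [7] and Osserman [10]. Its convergence at zero is the condition for compactly supported solutions [1, 12]. The use of barriers for Schwarz methods goes back to Lions [9], and composing a subharmonic function with a convex profile is a standard device of Keller–Osserman theory. Our contribution is to construct barriers that remain valid when the local solutions are glued together, and that match on all scales down to the mesh size.

Section 2 fixes the method and the notation. Sections 3 and 4 prove the two halves of (1.4). Section 5 treats large initial values for a general $M$-matrix. Section 6 contains examples, and Section 7 concludes.

## 2. Restricted Additive Schwarz Method

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the vector of ones. The graph of $A$ has an edge $x\to x'$ when $a_{xx'}<0$. For $U\subset S$, let $\partial U$ be the set of nodes of $S\setminus U$ reached by an edge from $U$, and let $\bar U=U\cup\partial U$.

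Let $\{S_i\}$ be a partition of $S$, and let $U_i$ consist of the nodes at graph distance at most $\delta\ge0$ from $S_i$. The method of [13] can be written as follows.

**Algorithm 2.1 (RAS).**

*Substep 1 (local problems):* For each $i$, find $y_i^k$ such that $y_i^k=u^k$ outside $U_i$ and
$$\min\{y_i^k-\phi,\;F(y_i^k)\}=0\quad\text{on }U_i .$$

*Substep 2 (restricted update):* Set $u^{k+1}=y_i^k$ on $S_i$ for each $i$.

Problem (1.1) and the local problems are uniquely solvable. Uniqueness follows from Lemma 3.1 below. Existence follows from Brouwer's theorem, since the projected nonlinear Jacobi map sends $[\phi,\phi+tA^{-1}\mathbf 1]$ into itself for large $t$.

**Definition 2.1.** Let $g:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $g(0)>0$ allowed. Problem (1.1) belongs to the class $\mathcal P(g)$ if

$$|(A\bar u)(x)+f_x(t)|\ge g(|t-\bar u(x)|)\qquad\text{for all }x\in S,\ t\ge\phi(x),\ t\ne\bar u(x). \tag{2.1}$$

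The *model problem* is the one with $\phi=0$ and $f_x=g$ for all $x$.

The expression inside the absolute value on the left of (2.1) is nonnegative for $t>\bar u(x)$, since $F(\bar u)\ge0$. It is nonpositive for $t<\bar u(x)$, since then $F(\bar u)(x)=0$. Hence (2.1) holds whenever $f_x(t+s)-f_x(t)\ge g(s)$ for all $t\ge\phi(x)$ and $s>0$, and this can be checked without knowing $\bar u$.

Every problem is in $\mathcal P(0)$. If $g$ is convex with $g(0)=0$, then $f_x=g+b(x)$ gives a problem in $\mathcal P(g)$ for every load $b$ and every obstacle $\phi\ge0$. The model problem has the solution $0$ and always belongs to $\mathcal P(g)$.

**Definition 2.2.** Fix $A$, the decomposition and $g$. For $0<\varepsilon<M$, let $K(\varepsilon,M)$ be the least $k$ such that Algorithm 2.1 gives $\|u^k-\bar u\|\le\varepsilon$ for all problems in $\mathcal P(g)$ and all $u^0$ with $\|u^0-\bar u\|\le M$.

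**Definition 2.3.** A *Schwarz sequence* is a sequence $\{u^k\}$ such that, with $y_i^k$ as in Substep 1,
$$u^{k+1}(x)\ge\min\Big\{u^k(x),\ \min_{i:\,x\in U_i}y_i^k(x)\Big\}\qquad\text{for all }x\in S.$$

This covers RAS, damped additive Schwarz methods whose update is a convex combination, and all nonnegative partitions of unity, even if they depend on the iterates.

**The grid setting.** Let $d\ge1$, $m\ge2$, $N=mB$, $h=1/(N+1)$ and $S=\{h,2h,\dots,Nh\}^d$. Let

$$(Av)(x)=h^{-2}\sum_{\nu=1}^d\alpha_\nu(x)\big(2v(x)-v(x+he_\nu)-v(x-he_\nu)\big),\qquad 1\le\alpha_\nu(x)\le\Theta, \tag{2.2}$$

where $v=0$ on the boundary of the unit cube. This matrix need not be symmetric.

Fix $1\le q\le d$ and cut each of the first $q$ directions into $m$ groups of $B$ consecutive nodes. The resulting boxes are the sets $S_i$; they are strips if $q=1$. We put
$$H=Bh,\qquad D=\delta+1,\qquad \ell=Dh,\qquad\text{and assume}\quad \ell\le H/2 .$$
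Thus $h\le1/5$ and $\ell<1/4$. In Sections 3 and 4, $c$ and $C$ denote positive constants that depend only on $d$ and $\Theta$.

Let $c_i$ be the center of $S_i$. For $x\in\bar U_i$ and $\nu\le q$, let $\eta_\nu\ge0$ be the number of mesh steps by which $x$ lies outside $S_i$ in direction $\nu$. Then

$$|x_\nu-c_{i,\nu}|<\tfrac H2\ \text{ if }\eta_\nu=0,\qquad |x_\nu-c_{i,\nu}|=\tfrac H2+(\eta_\nu-\tfrac12)h\ \text{ if }\eta_\nu\ge1. \tag{2.3}$$

Moreover $\sum_\nu\eta_\nu\le D$, with equality exactly on $\partial U_i$.

Given functions $w_i$ on the sets $\bar U_i$, their *glued function* $w$ is defined by $w=w_i$ on $S_i$. Finally, we write
$$G(s)=s+g(s),\qquad P(s)=2s+h^2g(s),\qquad I_1=\int_\varepsilon^M\frac{ds}{G(s)},\qquad I_2=\int_\varepsilon^M\frac{ds}{\sqrt{sG(s)}} .$$
Since $G(s)\ge s$, we have $I_1\le I_2$.

## 3. Upper Bound for RAS

We first identify the worst problem in $\mathcal P(g)$. The next two lemmas hold for every nonsingular $M$-matrix, and the first is the usual comparison principle.

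**Lemma 3.1.** *Suppose that $y\le z$ on $\partial U$, and that $(Ay)(x)\le(Az)(x)$ at every $x\in U$ with $y(x)>z(x)$. Then $y\le z$ on $U$.*

*Proof.* Let $V=\{x\in U:y(x)>z(x)\}$. Since $y\le z$ on $\partial V$, we have $A_{VV}(y-z)_V\le0$. As $A_{VV}^{-1}\ge0$, the set $V$ is empty. $\square$

Let $y$ be a local solution of the model problem on $U_i$, let $U\subset U_i$, and let $w\ge0$. On $U$ we have $Ay+g(y)\ge0$, with equality where $y>0$. Lemma 3.1 therefore gives two rules.

- **(C1)** If $Aw+g(w)\ge0$ on $U$ and $y\le w$ on $\partial U$, then $y\le w$ on $U$.
- **(C2)** If $Aw+g(w)\le0$ at the nodes of $U$ where $w>0$, and $w\le y$ on $\partial U$, then $w\le y$ on $U$.

**Lemma 3.2.** *Let $u^k$ be the RAS iterates of a problem in $\mathcal P(g)$, and let $v^k$ be those of the model problem. If $|u^0-\bar u|\le v^0$, then $|u^k-\bar u|\le v^k$ for all $k$.*

*Proof.* Assume the claim for $k$, and let $y$ and $z$ be the local solutions on $U_i$ of the two problems. At a node of $U_i$ where $y-\bar u>z$, we have $y>\phi$. Hence, by (2.1),
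$$A(y-\bar u)=-(A\bar u+f(y))\le-g(y-\bar u)\le-g(z)\le Az .$$
At a node of $U_i$ where $\bar u-y>z$, we have
$$A(\bar u-y)\le A\bar u+f(y)\le-g(\bar u-y)\le-g(z)\le Az .$$
Two applications of Lemma 3.1 give $|y-\bar u|\le z$ on $U_i$. $\square$

For $g=0$ this is the inequality in (1.2). In general, it shows that $K(\varepsilon,M)$ is the least $k$ with $\|v^k\|\le\varepsilon$, where $v^0=M\mathbf 1$. For linear problems, the extremal role of the constant vector is noted in [4].

In the rest of this section we work in the grid setting with $v^0=M\mathbf 1$. Suppose that a barrier is given by a formula that is nonnegative on the closed cube. Replacing its boundary values by zero can only increase (2.2), so we may verify (C1) using the formula. In particular, constants are barriers. Thus all local solutions at step $k$ lie between $0$ and $\|v^k\|$, and $\|v^k\|$ is nonincreasing.

We estimate the cost of reducing the error from $P(s)$ to $s$. For $s>0$, put
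$$r(s)=\Big(1+\frac{g(s/2)}{11s}\Big)^{-1/2},\qquad n(s)=\Big\lceil5d\Theta\Big(1+\frac{r(s)}h\Big)\Big\rceil,\qquad n_0=\lceil4d\Theta\rceil .$$
Call $s$ *stiff* if $h^2g(s)\ge s$. If $s$ is not stiff, then $P(s)\le3s$.

If a local solution $y$ satisfies $y(x)>s$ at some $x\in U_i$, then $-(Ay)(x)=g(y(x))\ge g(s)$. So $x$ has a neighbor $x'$ with

$$y(x')\ge y(x)+\frac{h^2g(s)}{2d\Theta}. \tag{3.1}$$

For stiff $s$, a succession of $n_0$ such increments leads from a value above $s$ to a value above $s+2h^2g(s)\ge P(s)$.

**Lemma 3.3.** *If $\|v^k\|\le P(s)$, then $\|v^{k+n}\|\le s$ for some*
$$n\le C\Big(1+\frac{r(s)}\ell+\frac{r(s)^2}{H\ell}\Big).$$

*Proof.* Let $s$ be stiff. By (3.1), $\|v^{l+1}\|>s$ implies $\|v^l\|\ge\|v^{l+1}\|+h^2g(s)/(2d\Theta)$. Hence $n=n_0$ suffices.

Now let $s$ be not stiff. Put $r=\max\{r(s),\ell\}\le1$ and $R=\min\{r,H/2\}$, and define
$$\psi(t)=r^{-2}\big(|t|-\tfrac H2+R\big)_+^2,\qquad w_i(x)=\Theta\sum_{\nu\le d}(3-x_\nu^2)+\sum_{\nu\le q}\psi(x_\nu-c_{i,\nu}).$$
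On $\bar U_i$, each value of $\psi$ is at most $(R+\ell)^2/r^2\le4$. Thus $2d\Theta\le w_i\le7d\Theta$ there. Since $\psi'$ is Lipschitz with constant $2r^{-2}$,
$$Aw_i\ge2d\Theta-2d\Theta r^{-2}\ge-(r^{-2}-1)w_i\quad\text{on }U_i .$$
For $0<\tau\le\tau_0:=3s/(2d\Theta)$ we have $\tau w_i\le21s/2$. It follows that

$$A(s/2+\tau w_i)\ge-11s\,(r(s)^{-2}-1)=-g(s/2)\ge-g(s/2+\tau w_i). \tag{3.2}$$

Let $w$ be the glued function, and let $x\in\partial U_i$. By (2.3), a direction with $\eta_\nu\ge1$ contributes at least $2R(\eta_\nu-\frac12)h/r^2\ge R\eta_\nu h/r^2$ to $w_i(x)-w(x)$. The other directions contribute zero. Since $\sum_\nu\eta_\nu h=\ell$,
$$w\le\gamma w_i\ \text{ on }\partial U_i,\qquad \gamma=1-\frac{R\ell}{7d\Theta r^2}.$$

By (3.2) and (C1), $v^l\le s/2+\tau w$ implies $v^{l+1}\le s/2+\gamma\tau w$. Since $v^k\le3s\le\tau_0w$, we obtain $\|v^{k+n}\|\le s$ as soon as $\gamma^n\le1/21$. The lemma follows from
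$$\frac{r^2}{R\ell}\le\frac r\ell+\frac{2r^2}{H\ell}\le2+\frac{r(s)}\ell+\frac{2r(s)^2}{H\ell}.\qquad\square$$

When the source term is strong, a single iteration performs many such reductions.

**Lemma 3.4.** *Let $s_{j+1}=P(s_j)$ with $s_j>0$. If $\sum_{j=j_1}^{j_2}n(s_j)\le D$ and $\|v^k\|\le s_{j_2+1}$, then $\|v^{k+1}\|\le s_{j_1}$.*

*Proof.* Let $y$ be the local solution on $U_i$, let $s$ be one of $s_{j_1},\dots,s_{j_2}$, and put $n=n(s)\le D$. Suppose that all nodes at graph distance less than $n$ from a node $x^0$ lie in $U_i$, and that $y\le P(s)$ at all nodes at distance at most $n$. We claim that $y(x^0)\le s$.

For stiff $s$, this follows from (3.1), because $n\ge n_0$. Otherwise, put $r=r(s)$, so that $r\le\ell/5<1/2$. With the Euclidean norm $|\cdot|$, let
$$w(x)=s+\frac{s\,|x-x^0|^2}{8d\Theta r^2}.$$
Then $Aw\ge-s/(4r^2)\ge-11s(r^{-2}-1)=-g(s/2)\ge-g(w)$. At graph distance $n$ from $x^0$ we have $|x-x^0|^2\ge n^2h^2/d\ge25d\Theta r^2$, so $w\ge3s\ge y$ there. Rule (C1) gives $y(x^0)\le w(x^0)=s$, as claimed.

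We have $y\le s_{j_2+1}$ everywhere. By downward induction on $j$, the claim shows that $y\le s_j$ at all nodes whose distance from $S_i$ is at most $D-\sum_{l=j}^{j_2}n(s_l)$. For $j=j_1$, these nodes include $S_i$. $\square$

**Theorem 3.1.** *In the grid setting, for every continuous nondecreasing $g\ge0$ and all $0<\varepsilon<M$,*
$$K(\varepsilon,M)\le1+C\,Q(\varepsilon/4,M).$$

*Proof.* Put $s_0=\varepsilon$, $s_{j+1}=P(s_j)$, $r_j=r(s_j)$ and $J=J(\varepsilon,M)$, so that $s_{J-1}<M\le s_J$. Call an index $j<J$ *short* if $n(s_j)\le D$, and *long* otherwise. Every index satisfies $n(s_j)/D\le6d\Theta(h+r_j)/\ell$. In particular, $1\le6d\Theta(h+r_j)/\ell$ for long indices.

We pass through the indices from $J-1$ down to $0$. For a long index we use Lemma 3.3. Each maximal run of short indices is split greedily into groups with $\sum n(s_j)\le D$. By Lemma 3.4, each group costs one iteration.

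Two consecutive groups in a run have a combined sum greater than $D$. So a run has at most $1+2\sum n(s_j)/D$ groups, the sum being taken over the run. The number of runs exceeds the number of long indices by at most one. Therefore

$$K(\varepsilon,M)\le1+C\sum_{j<J}\Big(\frac h\ell+\frac{r_j}\ell+\frac{r_j^2}{H\ell}\Big). \tag{3.3}$$

For $t\in[s_j/4,s_j/2]$, we have $G(t)/t\le1+4g(s_j/2)/s_j\le44r_j^{-2}$. Hence
$$r_j^2\le C\int_{s_j/4}^{s_j/2}\frac{dt}{G(t)},\qquad r_j\le C\int_{s_j/4}^{s_j/2}\frac{dt}{\sqrt{tG(t)}} .$$
These intervals lie in $[\varepsilon/4,M]$, and their interiors are disjoint because $s_{j+1}\ge2s_j$. Finally, $J\le J(\varepsilon/4,M)$. Substitution in (3.3) completes the proof. $\square$

## 4. Lower Bound for Schwarz Sequences

We remain in the grid setting. The lower barriers have the form $\Gamma(\tau z_i)$. The functions $z_i$ depend on the decomposition but not on $g$, and the profile $\Gamma$ is built from $g$.

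**Lemma 4.1.** *Let $z_i>0$ on $\bar U_i$, let $z$ be the glued function, and let $0<\gamma<1$ satisfy*

$$\gamma z_i\le z\le z_i\quad\text{on }\bar U_i\text{ for all }i. \tag{4.1}$$

*Let $\Gamma:[0,\zeta]\to[0,M]$ be nondecreasing. Assume that, whenever $\tau>0$ and $\tau z_i\le\zeta$ on $\bar U_i$, the function $w=\Gamma(\tau z_i)$ satisfies*

$$Aw+g(w)\le0\quad\text{at the nodes of }U_i\text{ where }w>0. \tag{4.2}$$

*Then every Schwarz sequence for the model problem with $u^0=M\mathbf 1$ satisfies $\|u^k\|\ge\Gamma(\gamma^k\zeta)$.*

*Proof.* Put $\tau_k=\gamma^k\zeta/\|z\|$. We show by induction that $u^k\ge\Gamma(\tau_kz)$, which is clear for $k=0$. On $\bar U_i$ we have $\tau_{k+1}z_i\le\tau_kz\le\zeta$. So (C2) gives
$$y_i^k\ge\Gamma(\tau_{k+1}z_i)\ge\Gamma(\tau_{k+1}z)\quad\text{on }U_i .$$
Since also $u^k\ge\Gamma(\tau_{k+1}z)$, Definition 2.3 gives the claim for $k+1$. Now evaluate at a node where $z$ is maximal. $\square$

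We verify (4.2) as follows. Let $\Gamma$ be convex and nondecreasing with $\Gamma(0)=0$. Put $Z=\tau z_i$, with $Z=0$ on the boundary of the cube. Let $\lambda\ge0$ be the slope of a supporting line of $\Gamma$ at $Z(x)$. Then

$$(A\Gamma(Z))(x)=\lambda\,(AZ)(x)-h^{-2}\sum_{\nu,\pm}\alpha_\nu(x)E(x\pm he_\nu), \tag{4.3}$$

where $E(x')=\Gamma(Z(x'))-\Gamma(Z(x))-\lambda(Z(x')-Z(x))\ge0$.

In the next two lemmas, $\{u^k\}$ is a Schwarz sequence for the model problem with $u^0=M\mathbf 1$, and $k$ is an index with $\|u^k\|\le\varepsilon<M$. In particular, $k\ge1$. We put $G_\varepsilon=G+\varepsilon$, so that $G_\varepsilon\le2G$ on $[\varepsilon,\infty)$.

**Lemma 4.2.** $\ I_2+hJ(\varepsilon,M)\le C\ell k$.

*Proof.* *Step 1: the functions $z_i$.* Consider the cut $x_1=\xi:=(\lfloor m/2\rfloor B+\frac12)h$. It satisfies $1/3\le\xi\le1/2$ and $\ell\le\xi/2$. Put $\mu=4d\Theta$ and $\sigma'(x)=\prod_{\nu\ge2}\sin\pi x_\nu$, and define
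$$z_-=\sigma'\,\frac{x_1}{\xi}\,e^{\mu(x_1-\xi)},\qquad z_+=\sigma'\,\frac{1-x_1}{1-\xi}\,e^{\mu(\xi-x_1)} .$$
Take $z_i=z_-$ if $S_i$ lies in $\{x_1<\xi\}$, and $z_i=z_+$ otherwise. Each $z_i$ vanishes at the boundary points of the cube that are adjacent to $U_i$.

For $t\ge0$, the second difference quotient of $te^{\mu t}$ is at least $\mu^2te^{\mu t}$. Therefore
$$Az_i\le(d\Theta\pi^2-\mu^2)z_i\le0\quad\text{on }U_i .$$
Also, each $x\in U_i$ has a neighbor $x'=x\pm he_1\in\bar U_i$ with

$$z_i(x')\ge e^{\mu h}z_i(x)\ge(1+h)^2z_i(x). \tag{4.4}$$

The glued function is $z=\min\{z_-,z_+\}$. If $x\in\bar U_i$ lies on the other side of the cut, at distance $t<\ell$ from it, then $t/\xi\le\min\{1/2,3\ell\}$, and
$$\frac{z_i(x)}{z(x)}\le\frac{1+t/\xi}{1-t/\xi}\,e^{2\mu t}\le e^{(9+2\mu)\ell}.$$
Thus (4.1) holds with $\gamma=e^{-(9+2\mu)\ell}$.

*Step 2: the profile.* Put $W_0=0$ and $\Delta_{-1}=0$. For $j\ge0$, define
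$$G_j=G_\varepsilon(W_j),\qquad\Delta_j=(1+h)\Delta_{j-1}+h^2G_j,\qquad W_{j+1}=W_j+\Delta_j .$$
Then $W_j$ increases strictly to infinity. Let $\zeta_j=(1+h)^j$. Let $\Gamma$ be zero on $[0,1]$ and linear on each $[\zeta_j,\zeta_{j+1}]$, with $\Gamma(\zeta_j)=W_j$. Its slopes $\lambda_j=\Delta_j/(h\zeta_j)$, with $\lambda_{-1}=0$, satisfy
$$(\lambda_j-\lambda_{j-1})(\zeta_{j+1}-\zeta_j)=h^2G_j>0 .$$
So $\Gamma$ is convex.

Let $x\in U_i$ and $w(x)=\Gamma(Z(x))>0$. Then $Z(x)\in(\zeta_{j-1},\zeta_j]$ for some $j\ge1$, and we use (4.3) with $\lambda=\lambda_{j-1}$. The neighbor in (4.4) has $Z(x')>\zeta_{j+1}$, and hence $E(x')\ge h^2G_j$. It follows that $(Aw)(x)\le-G_j\le-g(w(x))$, which is (4.2).

*Step 3: growth of the profile.* We claim that

$$\Delta_j^2\le9h^2W_{j+1}G_j\qquad(j\ge0). \tag{4.5}$$

We may assume $\Delta_{j-1}^2\le9h^2W_jG_j$. Indeed, this is trivial for $j=0$, and otherwise it follows from (4.5) for $j-1$. Since $W_j\le G_j$, we get $\Delta_{j-1}\le3hG_j$. Hence $0\le\Delta_j-\Delta_{j-1}\le4h^2G_j$, and
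$$\Delta_j^2\le\Delta_{j-1}^2+8h^2G_j\Delta_j\le9h^2G_j(W_j+\Delta_j).$$
This proves (4.5). A first consequence is

$$\int_{W_j}^{W_{j+1}}\frac{ds}{\sqrt{sG_\varepsilon(s)}}\le\frac{2(\sqrt{W_{j+1}}-\sqrt{W_j})}{\sqrt{G_j}}\le\frac{2\Delta_j}{\sqrt{W_{j+1}G_j}}\le6h. \tag{4.6}$$

A second is $\Delta_j\le\frac12W_{j+1}+\frac92h^2G_j$, that is, $W_{j+1}\le2W_j+9h^2G_j$. So if $s\ge\max\{W_j,\varepsilon\}$, then

$$W_{j+1}\le2s+9h^2(2s+g(s))\le9P(s)\le P^5(s), \tag{4.7}$$

where $P^5$ denotes the fifth iterate of $P$.

*Step 4: counting.* Let $j'$ be the largest index with $W_{j'}\le\varepsilon$, let $j''$ be the least index with $W_{j''}\ge M$, and put $n=j''-j'$. By (4.6) and (4.7),
$$I_2\le6\sqrt2\,hn,\qquad J(\varepsilon,M)\le5n .$$
Choose $\zeta$ with $\Gamma(\zeta)=M$, so that $\zeta>\zeta_{j''-1}$. Lemma 4.1 gives $\Gamma(\gamma^k\zeta)\le\varepsilon$, and thus $\gamma^k\zeta<\zeta_{j'+1}$. Hence
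$$(n-2)\log(1+h)\le(9+2\mu)\ell k .$$
Since $h\le\ell$ and $k\ge1$, we obtain $hn\le C\ell k$. $\square$

**Lemma 4.3.** $\ I_1\le CH\ell k$.

*Proof.* Put $\beta=11d\Theta$. If $\beta H^2>1/2$, the claim follows from $I_1\le I_2$ and Lemma 4.2. So let $\beta H^2\le1/2$, and define
$$\sigma=\prod_{\nu\le d}\sin\pi x_\nu,\qquad\chi_i=1-\beta(x_1-c_{i,1})^2,\qquad z_i=\sigma^2/\chi_i .$$
At the nodes of $U_i$ and at all their grid neighbors, $1/2\le\chi_i\le1$.

We use the discrete Picone inequality
$$z_i(x)-z_i(x')\le\frac{2\sigma(x)}{\chi_i(x)}\big(\sigma(x)-\sigma(x')\big)-\frac{\sigma(x)^2}{\chi_i(x)^2}\big(\chi_i(x)-\chi_i(x')\big).$$
It holds because the right side minus the left side equals $\chi_i(x')\big(\sigma(x')/\chi_i(x')-\sigma(x)/\chi_i(x)\big)^2$. Summing with the weights in (2.2) and using $A\sigma\le d\Theta\pi^2\sigma$, we get
$$Az_i\le(2d\Theta\pi^2-2\beta)z_i\le-z_i\quad\text{on }U_i .$$

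Let $x\in\bar U_i\cap S_{i'}$. If $\eta_1=0$, then $\chi_{i'}(x)=\chi_i(x)$. Otherwise $|x_1-c_{i,1}|=H/2+t$ and $|x_1-c_{i',1}|=H/2-t$ with $0<t<\ell$, so that $\chi_{i'}(x)-\chi_i(x)=2\beta Ht$. Thus (4.1) holds with $\gamma=(1+4\beta H\ell)^{-1}$.

Define
$$Y(s)=\exp\int_0^s\frac{dt}{G_\varepsilon(t)},\qquad\zeta=Y(M).$$
Let $\Gamma=0$ on $[0,1]$ and $\Gamma=Y^{-1}$ on $[1,\zeta]$. For $t\ge s$ we have $G_\varepsilon(t)\ge G_\varepsilon(s)+t-s$, and hence
$$\frac{Y(t)}{Y(s)}\le\frac{G_\varepsilon(s)+t-s}{G_\varepsilon(s)}\le\frac{G_\varepsilon(t)}{G_\varepsilon(s)} .$$
So $\Gamma'(Y(s))=G_\varepsilon(s)/Y(s)$ is nondecreasing in $s$, and $\Gamma$ is convex. Where $w=\Gamma(Z)>0$, identity (4.3) gives
$$Aw\le-Z\,\Gamma'(Z)=-G_\varepsilon(w)\le-g(w).$$
Lemma 4.1 now yields $\gamma^kY(M)\le Y(\varepsilon)$. Taking logarithms, we find $I_1/2\le4\beta H\ell k$. $\square$

**Theorem 4.1.** *In the grid setting, let $g\ge0$ be continuous and nondecreasing, and let $0<\varepsilon<M$. If a Schwarz sequence for the model problem starts at $M\mathbf 1$ and satisfies $\|u^k\|\le\varepsilon$, then $k\ge c\,Q(\varepsilon,M)$. Consequently,*
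$$c\,Q(\varepsilon,M)\le K(\varepsilon,M)\le1+C\,Q(\varepsilon/4,M),$$
*where $c,C>0$ depend only on $d$ and $\Theta$.*

*Proof.* The first assertion follows from Lemmas 4.2 and 4.3. The model problem belongs to $\mathcal P(g)$ and RAS generates a Schwarz sequence, which gives the lower bound for $K$. The upper bound is Theorem 3.1. $\square$

**Remark 4.1.** One sweep of the multiplicative method with the usual $2^q$ colors consists of $2^q$ steps of a Schwarz sequence. So the lower bound applies to that method too.

**Remark 4.2.** For RAS, the lower bound is not tied to a zero solution. Let $\phi=0$, $f_x=g+b(x)$ and $u^0=M\mathbf 1$. Put $\omega=\|b\|A^{-1}\mathbf 1$. Comparison with $x_1(1-x_1)/2$ gives $\|\omega\|\le\|b\|/8$. Lemma 3.1 gives $\bar u\le\omega$ and, by induction, $u^k\ge v^k-\omega$. Hence at least $c\,Q(\varepsilon+\|b\|/4,M)$ iterations are needed whenever $\varepsilon+\|b\|/4<M$.

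**Corollary 4.1.** *Fix $g$, $d$ and $\Theta$. Consider a sequence of grids with $h\to0$ and $\ell\ge\ell_0>0$, and put $K_0(\varepsilon,M)=\limsup_{h\to0}K(\varepsilon,M)$.*

(i) *For fixed $\varepsilon$, $K_0$ is bounded as $M\to\infty$ if and only if $\int^\infty ds/\sqrt{sG(s)}<\infty$.*

(ii) *For fixed $M$, $K_0$ is bounded as $\varepsilon\to0$ if and only if $\int_0ds/\sqrt{sG(s)}<\infty$.*

(iii) *On any one grid, $K\to\infty$ as $M\to\infty$, while $K$ is bounded as $\varepsilon\to0$ if and only if $g(0)>0$.*

*Proof.* Since $J(\varepsilon,M)\le\lceil\log_2(M/\varepsilon)\rceil$, the third term of $Q$ vanishes as $h\to0$. Together with $I_1\le I_2$, this gives (i) and (ii).

On one grid, $J\to\infty$ as $M\to\infty$. If $g(0)=0$, then $P(0)=0$, and so $J\to\infty$ as $\varepsilon\to0$ as well. If $g(0)>0$, both integrals converge at zero, and $J$ stays bounded because $P(\varepsilon)\ge h^2g(0)$. $\square$

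By dyadic condensation and the inequalities $\frac s2g(\frac s2)\le\int_0^sg\le sg(s)$, the conditions in (i) and (ii) are equivalent to the classical ones, in which $sG(s)$ is replaced by $\int_0^sg$.

## 5. The Effect of the Initial Value for a General $M$-Matrix

On a fixed problem, the leading constant can be found exactly. In this section, $A$ is any nonsingular $M$-matrix, the partition is arbitrary, and $\phi=0$.

Define a weighted digraph $\mathcal H$ on $S$ as follows. For $x\in S_i$ and $x'\notin U_i$, there is an arc $x\to x'$ if the graph of $A$ has a path from $x$ to $x'$ whose nodes, except the last, lie in $U_i$. The weight of the arc is the least length of such a path.

The arcs are the positions of the positive entries of $T$. Hence $\mathcal H$ has a cycle exactly when $\rho(T)>0$. In that case, let $L$ be the least mean weight of a cycle, and let $L_k$ be the least weight of a walk with $k$ arcs. Deleting cycles from a walk, and conversely repeating an optimal cycle, shows that

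$$L_k=kL+O(1). \tag{5.1}$$

**Lemma 5.1.** *In the grid setting, $L=2(\delta+1)-\min\{q,\delta+1\}$.*

*Proof.* Measure lengths in mesh steps. For $\nu\le q$, let $\pi_\nu(x)$ be the distance from $x_\nu$ to the nearest cut in direction $\nu$. Consider an arc $x\to x'$, and let $\eta_\nu$ refer to $x'$ and the box containing $x$. If $\eta_\nu\ge1$, then $\pi_\nu(x')=\eta_\nu-\frac12$, and
$$|x_\nu-x_\nu'|\ge\pi_\nu(x)+\eta_\nu-\tfrac12=2\eta_\nu-1+\pi_\nu(x)-\pi_\nu(x').$$
If $\eta_\nu=0$, we use $|x_\nu-x'_\nu|\ge\pi_\nu(x)-\pi_\nu(x')$. We have $\sum_\nu\eta_\nu=D$, and at most $\min\{q,D\}$ of the $\eta_\nu$ are positive. Summation around a cycle gives $L\ge2D-\min\{q,D\}$.

Conversely, choose positive integers $\eta_\nu$ with sum $D$ in $\min\{q,D\}$ of the cut directions. In each of these directions, place $x$ and $x'$ at distance $\eta_\nu-\frac12$ on opposite sides of a cut. Let their other coordinates agree. Monotone lattice paths then give a cycle $x\to x'\to x$ with the stated mean weight. $\square$

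We write $\log^*M$ for the number of times the logarithm must be applied to $M$ to obtain a value at most $1$.

**Theorem 5.1.** *Let $\phi=0$ and $\rho(T)>0$, and fix the problem and $\varepsilon>0$. Let $k(M)$ be the first $k$ with $\|u^k-\bar u\|\le\varepsilon$ when Algorithm 2.1 starts at $M\mathbf 1$. Then the following hold as $M\to\infty$.*

(i) *If all $f_x$ are bounded, then $k(M)=(1+o(1))\log M/\log(1/\rho(T))$.*

(ii) *If $p>1$ and all $f_x(t)/t^p$ lie between two positive constants for large $t$, then*
$$k(M)=L^{-1}\log_p\log M+O(1).$$

(iii) *If all $f_x(t)/e^t$ lie between two positive constants for large $t$, then*
$$k(M)=L^{-1}\log^*M+O(1).$$

*Proof.* (i) Let $|f_x|\le b$ for all $x$, and put $\omega=bA^{-1}\mathbf 1$. On $U_i$ we have $A(y_i^k+\omega)\ge0$, so $u^{k+1}+\omega\ge T(u^k+\omega)$. Hence $\|u^k+\omega\|\ge M\|T^k\|\ge M\rho(T)^k$. The matching upper bound follows from (1.2) and $\|T^k\|^{1/k}\to\rho(T)$.

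(ii), (iii) Let $\varphi(t)$ denote $t^p$ or $e^t$. A local solution $y$ is nonnegative, and at $x\in U_i$ it satisfies
$$\sum_{x'\ne x}|a_{xx'}|\,y(x')\le a_{xx}y(x)+f_x(y(x)),$$
with equality if $y(x)>0$. So there are constants $0<c_-<c_+$ and a large $s_*\ge\|\bar u\|+\varepsilon$ such that the maps $P_\pm=c_\pm\varphi$ satisfy $P_-(s)>s$ for $s\ge s_*$, and such that the following hold for $x\in U_i$.

- (a) If $s\ge s_*$ and $y(x)\le s$, then $y(x')\le P_+(s)$ for every edge $x\to x'$.
- (b) If $y(x)>s_*$, then $y(x')\ge P_-(y(x))$ for some edge $x\to x'$.

Let $M>s_*$, and let $k_*$ be the first $k$ with $\|u^k\|\le s_*$. Then $k_*\le k(M)$, and (1.2) gives $k(M)\le k_*+O(1)$.

If $x\to x'$ is an arc of $\mathcal H$ with $x\in S_i$, then $y_i^k$ equals $u^{k+1}$ at $x$ and $u^k$ at $x'$. Applying (a) along a lightest walk with $k_*$ arcs therefore gives $M\le P_+^{L_{k_*}}(s_*)$, where powers denote iterates.

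For the reverse bound, start at a node where $u^{k_*-1}>s_*$, and follow the edges given by (b). The values increase strictly, so the path leaves the current set $U_i$. At that point we continue with the preceding iterate, and so on until we reach $u^0$. This produces a walk in $\mathcal H$ with $k_*-1$ arcs. Altogether,

$$P_-^{L_{k_*-1}}(s_*)\le M\le P_+^{L_{k_*}}(s_*). \tag{5.2}$$

In case (ii), the map $P_\pm$ multiplies the positive quantity $\log s+(\log c_\pm)/(p-1)$ by $p$. So both maps need $\log_p\log M+O(1)$ steps to pass from $s_*$ to $M$.

In case (iii), we take $s_*$ so large that $2e^{s/2}\le P_\pm(s)\le\frac12e^{2s}$ for $s\ge s_*$. Then $2\exp^n(s_*/2)\le P_\pm^n(s_*)\le\frac12\exp^n(2s_*)$. So both maps need $\log^*M+O(1)$ steps.

The assertions now follow from (5.1) and (5.2). $\square$

The three test problems of [13] have the nonlinearities $u/(1+u)$, $u^2$ and $0.8e^u$, one of each type. For the first type, (1.2) already gives the exact dependence on large initial values. For the other two, it overestimates the count by an unbounded factor.

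## 6. Examples

We now evaluate (1.4) in the grid setting. The symbol $\asymp$ denotes two-sided bounds whose constants depend only on $d$, $\Theta$ and the exponent $p$.

**Example 1 (no growth).** For $g=0$ and $M\ge2\varepsilon$, we obtain $K\asymp\log(M/\varepsilon)/(H\ell)$. This is the familiar one-level order, which also appears in [11]. It cannot be improved without further information on the problem.

**Example 2 (reactions of order $p>1$).** For $g(s)=s^p$, $\varepsilon\le1/2$ and $M\ge16$,
$$K(\varepsilon,M)\asymp\frac{\log(1/\varepsilon)}{H\ell}+\frac{\log\log M}{\delta+1}.$$
Indeed, $I_1\asymp I_2\asymp\log(1/\varepsilon)$. The bound $P(s)\le3s^p$ for $s\ge1$ gives $J\ge c\log\log M$. In the variable $t=h^{2/(p-1)}s$, the map $P$ becomes $t\mapsto2t+t^p$. Hence $J\le C(\log(1/\varepsilon)+\log(1/h)+\log\log M)$, and the term $\log(1/h)$ is absorbed because $h\log(1/h)\le1$.

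**Example 3 (exponential source).** Problem 3 of [13] has the solution $0$ and satisfies (2.1) with $g(s)=0.8e^s$. For this $g$, $\varepsilon\le1/2$ and $M\ge16$,
$$K(\varepsilon,M)\asymp\frac1{H\ell}+\frac{\log^*M}{\delta+1}.$$
Here $I_1\asymp I_2\asymp1$. Since $P(\varepsilon)\ge0.8h^2$, it takes $O(\log(1/h))$ steps to reach the range where $P(s)\ge2e^{s/2}$. Also $P(s)\le\frac12e^{2s}$ for $s\ge2$. These two facts give the estimate. It does not involve $\varepsilon$, so RAS reaches the exact solution in this number of steps.

By contrast, consider the damped update $u^{k+1}=u^k+\theta\sum_i(y_i^k-u^k)$, with $0<\theta<1$ small enough to give a convex combination. A corner node of the grid lies in only one $U_i$. So on the model problem, $u^k\ge(1-\theta)^kM$ there, whatever $g$ is. In Examples 2 and 3, RAS is therefore faster than damped additive Schwarz by a factor that is unbounded as $M\to\infty$.

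**Example 4 (scalability without a coarse space).** Take a growing cube made of subdomains of unit width, with a reaction of order $p>1$. Rescaling to the unit cube gives $g(s)=H^{-2}s^p$. For $M=1$ and $\varepsilon\le1/2$,
$$I_1\le CH^2\varepsilon^{1-p},\qquad I_2\le CH\varepsilon^{(1-p)/2},\qquad hJ\le CH\log(1/\varepsilon).$$
Hence $K(\varepsilon,1)\le C(H/\ell)\varepsilon^{1-p}$ for any number of subdomains, although $g'(0)=0$. If $H^2\le\varepsilon^{p-1}$, then $G\le2g$ on $[\varepsilon,1]$, so $K(\varepsilon,1)\asymp(H/\ell)\varepsilon^{1-p}$. For a second-order reaction and a fixed ratio $H/\ell$, the best error bound that is uniform in the number of subdomains thus has the order $1/k$.

**Example 5 (the threshold).** Let $g(s)=s\log^a(1+s)$ with $a>0$. Then $I_1$ stays bounded as $M\to\infty$ exactly when $a>1$, and $I_2$ exactly when $a>2$. In the fine-mesh limit of Corollary 4.1, the count is therefore bounded independently of the initial error exactly when $a>2$. For $1<a\le2$, the second term of (1.3) dominates in that limit as $M\to\infty$. The first term dominates in Example 1 as $H\to0$, and the third in Example 2 as $M\to\infty$.

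## 7. Conclusion

For uniformly elliptic difference operators on box decompositions with $\ell\le H/2$, we have determined how far a monotone source term improves the linear error bound for RAS. The answer is the functional (1.3), up to constant factors and a factor $4$ in the tolerance. No convex recombination of the same local solutions improves this order. For a fixed general $M$-matrix with $\rho(T)>0$ and a superlinear power or exponential source, the dependence on large initial values is governed by the minimum cycle mean $L$ rather than by the value of $\rho(T)$.

The lower bound does not cover coarse spaces or extrapolation, and the mesh-uniform results are proved only for the operators (2.2). It would be interesting to know whether a coarse space can remove the first term of (1.3) while retaining the gain expressed by the other two.
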